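\documentclass[preprint,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\Vert #1\Vert}

\begin{document}
\begin{frontmatter}

\title{\large On the Cost of Inexact Nuclear Norm Cuts:\\ A Sketching Oracle and Reductions from Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bertsimas and Cory-Wright proposed generating nuclear norm cuts for $n\times n$ matrices in quadratic time, by sketching. We give an oracle whose cuts attain, in expectation, any fraction $\alpha\le 1/2$ of the nuclear norm in $\tilde O(n^2+\alpha^4n^3)$ operations, without fast matrix multiplication. Thus $\alpha=n^{-1/4}$ is attainable in nearly quadratic time. Conversely, any oracle with $\alpha=n^{-\beta}$ and cost $O(n^\tau)$, $\tau\ge2$, lets us multiply random sign matrices with vanishing relative error at cost $O(n^\gamma)$, whenever $\gamma>\tau$ and $(\gamma-2)(\gamma-\tau)>4\beta$. This is subcubic precisely when the oracle improves polynomially on our trade-off. For cuts which separate from the semidefinite cone, attaining a constant fraction of the largest violation is, up to logarithmic factors, at least as hard as multiplying $0/1$ matrices exactly.
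\end{abstract}

\begin{keyword}
Cutting plane \sep Nuclear norm \sep Sketching \sep Matrix multiplication \sep Semidefinite optimization.
\end{keyword}
\end{frontmatter}

\section{Introduction}
We consider the cost of generating cuts for nuclear norm minimization over a convex set $\mathcal X$ of $n\times n$ matrices, written as:
\begin{equation}\label{prob}
\begin{aligned}
\min_{\bm X\in\mathcal X,\ \theta\in\mathbb R}\quad&\theta\\
\text{s.t.}\quad&\theta\ge\ip{\bm X}{\bm Y},\quad\forall\bm Y:\nm{\bm Y}_\sigma\le1.
\end{aligned}
\end{equation}

Bertsimas and Cory-Wright \cite{bcw} solve such problems by Kelley's method \cite{kelley}, starting from the second-order cone (SOC) constraint $\theta\ge\nm{\bm X}_F$. Each of their cuts requires a singular value decomposition. They identify this cubic step as the obstacle to larger instances, and end by proposing that it be replaced with a sketching oracle which returns valid but inexact cuts in quadratic time.

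Since $\bm Y=\bm 0$ is always valid, the question is how deep such cuts can be. We say that an oracle has \emph{quality} $\alpha$ if $\E\ip{\bm X}{\bm Y}\ge\alpha\nm{\bm X}_*$ for every $\bm X$. Its cut is then violated, in expectation, by any master solution with $\theta<\alpha\nm{\bm X}_*$. The choice $\bm Y=\bm X/\nm{\bm X}_F$ has quality $n^{-1/2}$, but the SOC constraint already implies this cut. Cuts of rank $k$ have quality at most $k/n$, as $\bm X=\I$ shows.

A related stream of work estimates the \emph{value} of the nuclear norm. Musco et al.\ \cite{musco} do so to any fixed accuracy in $\tilde O(n^{7/3})$ time without fast matrix multiplication. They also reduce triangle detection to estimating the norm with inverse polynomial accuracy. Yang \cite{yang} studies the size of the sketches needed for estimation. Exact problems of linear algebra have long been related to matrix multiplication \cite{bkl}. These results do not determine the cost of a crude cut, which is a matrix rather than a number, and may miss most of the norm.

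Cheaper cuts have also been proposed directly. Sasaki et al.\ \cite{sasaki} generalize the semidefinite cuts of \cite{bcw} and restrict their rank or support. In neural network training, the maximizer of $\ip{\bm X}{\bm Y}$ is sometimes replaced by its blockwise analogue \cite{muonbp}. Our oracle also works with blocks, but it rotates $\bm X$ first and then discards almost all of them.

\subsection{Our Contributions}
We first construct an oracle of any quality $\alpha\le1/2$ which costs $\tilde O(n^2+\alpha^4n^3)$ with schoolbook matrix multiplication (Theorem \ref{thm:upper}). In nearly quadratic time, it improves the SOC guarantee from $n^{-1/2}$ to $n^{-1/4}$. Up to a logarithmic factor, no linear sketch of the same size has higher quality.

Our main result explains the term $\alpha^4n^3$. We show that slightly more than $\alpha^{-4}$ calls to \emph{any} oracle of quality $\alpha$ can replace almost all of the $n^3$ scalar products in an approximate multiplication of two random sign matrices. Hence an oracle which improves polynomially on our trade-off supplies a subcubic algorithm for that task, and an oracle of constant quality performs the task with its own exponent (Theorem \ref{thm:main}). Random sign matrices are a standard hard case for approximate multiplication \cite{uw}. We know of no better exponent for them than the exponent $\omega$ of exact multiplication, for which $\omega\le9/4$ was recently proved \cite{openai,dogan}.

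Finally, we treat the nuclear norm cuts with which \cite{bcw} separates from the positive semidefinite (PSD) cone. Here we reduce from exact, worst-case multiplication of $0/1$ matrices, even if the oracle is accurate only on matrices which satisfy the SOC relaxation (Theorem \ref{thm:cone}).

Our lower bounds on time are reductions, and so are conditional. For polynomially small $\alpha$ they match the oracle in the schoolbook setting, in the sense just stated. With fast matrix multiplication a gap remains; see Table \ref{tab}.

\subsection{Structure}
The paper is organized in three further sections:
\begin{itemize}
\item Section \ref{sec:oracles} defines two classes of inexact oracles and recalls the tools we need.
\item Section \ref{sec:upper} presents the sketching oracle, and bounds the quality of every linear sketch.
\item Section \ref{sec:lower} reduces matrix multiplication to each class.
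\end{itemize}

\subsection{Notation}
Matrices are bold capitals, $\I$ is the identity, and $[n]=\{1,\dots,n\}$. We write $\nm{\cdot}_*$, $\nm{\cdot}_\sigma$ and $\nm{\cdot}_F$ for the nuclear, spectral and Frobenius norms, and $\nm{\cdot}_1$ for the sum of the absolute values of the entries. A sign is a uniform element of $\{\pm1\}$, and a sign matrix has independent signs as entries. Matrix orders are powers of two; the input of an oracle for Problem \eqref{prob} can always be padded with zeros. We set $\ell:=10\ln(2n)$, so that $e^{-\ell/2}=(2n)^{-5}$, and let $\tilde O$ hide powers of $\ell$.

The \emph{cost} of an algorithm is its expected number of real arithmetic operations, square roots, comparisons and coin flips, on a worst-case input. Oracles write out their cuts in full, and different calls use independent randomness. We let $\mu(m)\ge m^2$ denote the cost of the routine used to multiply $m\times m$ matrices.

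\section{Two Classes of Inexact Oracles}\label{sec:oracles}
In this section, we define inexact versions of the two kinds of nuclear norm cuts in \cite{bcw}, and recall that $O(\log n)$ matrix products suffice for either.

\subsection{Oracles for the Nuclear Norm}
A \emph{norm oracle} of quality $\alpha\in(0,1]$ maps each $\bm X\in\mathbb R^{n\times n}$ to a random matrix $\bm Y$ such that
\[
\nm{\bm Y}_\sigma\le1\ \text{always},\qquad\E\ip{\bm X}{\bm Y}\ge\alpha\nm{\bm X}_*.
\]
Restricting to symmetric matrices, as in \cite{bcw}, only changes $n$ by a factor of two. If $\bm X$ is symmetric, we may symmetrize $\bm Y$. Conversely, given a symmetric oracle and any $\bm X$, we may query $\bigl(\begin{smallmatrix}\bm 0&\bm X\\\bm X^\top&\bm 0\end{smallmatrix}\bigr)$ and keep the upper right block of the answer. Both steps preserve validity and quality.

The following is a standard property of the Newton--Schulz iteration \cite{higham}:
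\begin{proposition}\label{prop:ns}
Let $\bm G\in\mathbb R^{m\times m}$ and $0<\epsilon\le1/2$. At cost $O(\mu(m)\log(m/\epsilon))$ we can find $\bm Y$, symmetric if $\bm G$ is, with $\nm{\bm Y}_\sigma\le1$ and $\ip{\bm G}{\bm Y}\ge(1-\epsilon)\nm{\bm G}_*$.
\end{proposition}
\begin{proof}
Assume $\bm G\ne\bm 0$. Start from $\bm G/\nm{\bm G}_F$ and iterate $\bm Y\leftarrow\bm Y(3\I-\bm Y^\top\bm Y)/2$. This keeps the singular vectors and applies $\phi(x)=x(3-x^2)/2$ to the singular values. We have $x\le\phi(x)\le1$ on $[0,1]$, $\phi(x)\ge\frac{11}{8}x$ on $[0,\frac12]$, and $1-\phi(x)\le\frac34(1-x)$ on $[\frac12,1]$. After $O(\log(m/\epsilon))$ steps, every value which began above $\epsilon/(2m)$ exceeds $1-\epsilon/2$. The other singular values of $\bm G$ sum to at most $\epsilon\nm{\bm G}_F/2\le\epsilon\nm{\bm G}_*/2$.
\end{proof}

\subsection{Oracles for the PSD Cone}
For semidefinite optimization, \cite{bcw} uses the cuts $\ip{\bm X}{\bm Y}\le\tr(\bm X)$ with $\bm 0\preceq\bm Y\preceq\I$. Writing $\bm P=\I-\bm Y$, the largest violation at a symmetric matrix $\bm X$ is
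\[
\nu(\bm X):=\max_{\bm 0\preceq\bm P\preceq\I}-\ip{\bm X}{\bm P}=\tfrac12\bigl(\nm{\bm X}_*-\tr(\bm X)\bigr).
\]
Call $\bm X$ \emph{admissible} if its $2\times2$ principal submatrices are PSD, $\tr(\bm X)=1$, and $\lambda_{\min}(\bm X)\le-n^{-5}$. The first condition is the SOC relaxation of \cite{bcw}. A \emph{cone oracle} of quality $\alpha$ returns some $\bm 0\preceq\bm P\preceq\I$ on every input, and satisfies $-\E\ip{\bm X}{\bm P}\ge\alpha\nu(\bm X)$ on admissible inputs.

An admissible matrix has $\nm{\bm X}_F\le1$ \cite[Proposition 3]{bcw}, and so $\nm{\bm X}_*\le\sqrt n$. Thus Proposition \ref{prop:ns}, with $\epsilon=n^{-6}$ and $\bm P=(\I-\bm Y)/2$, gives a cone oracle of quality $1/2$ and cost $O(\mu(n)\log n)$.

\subsection{Two Tail Bounds}
We use two inequalities from \cite[Theorems 1.5 and 1.6]{tropp}. Let $\bm S_k$ be independent $d\times d$ random matrices with mean zero, and let $v$ bound the spectral norms of both $\sum_k\E\bm S_k\bm S_k^\top$ and $\sum_k\E\bm S_k^\top\bm S_k$. If each $\bm S_k$ is a sign times a fixed matrix, then
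\begin{equation}\label{rad}
\mathbb P\Bigl(\bigl\Vert\textstyle\sum_k\bm S_k\bigr\Vert_\sigma\ge\sqrt{v\ell}\Bigr)\le2d\,e^{-\ell/2}.
\end{equation}
If instead $\nm{\bm S_k}_\sigma\le R$ always, then for every $t>0$,
\begin{equation}\label{bern}
\mathbb P\Bigl(\bigl\Vert\textstyle\sum_k\bm S_k\bigr\Vert_\sigma\ge t\Bigr)\le2d\exp\Bigl(-\dfrac{t^2/2}{v+Rt/3}\Bigr).
\end{equation}

\section{A Sketching Oracle}\label{sec:upper}
In this section, we construct a norm oracle which reads only $nm$ linear measurements of $\bm X$, for a block size $m$ dividing $n$.

Partition $\bm X$ into $m\times m$ blocks, and let $K=n/m$. Cuts for the blocks on one cyclic block diagonal combine into a valid cut for $\bm X$. A random diagonal captures at least a fraction $1/K$ of the norm, and for a permutation matrix it captures no more. We show that a random rotation raises this to about $1/\sqrt K$. We use the randomized Hadamard transform of Ailon and Chazelle \cite{ailon}. Below, $\bm H$ is the orthogonal Walsh--Hadamard matrix, whose entries are $\pm n^{-1/2}$.

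\begin{algorithm}
\caption{Block sketching oracle}\label{alg:oracle}
\begin{algorithmic}
\REQUIRE Matrix $\bm X$, block size $m$, $K=n/m$
\STATE Draw diagonal matrices $\bm D_1,\bm D_2$ of independent signs, and a uniform shift $s\in[K]$.
\STATE $\bm U\leftarrow\bm H\bm D_1$, $\bm V\leftarrow\bm H\bm D_2$, $\bm X'\leftarrow\bm U\bm X\bm V^\top$, $\bm Y'\leftarrow\bm 0$
\FOR{$i,j\in[K]$ with $j-i\equiv s\pmod K$}
\STATE Compute the block $\bm Y'_{ij}$ from $\bm X'_{ij}$ by Proposition \ref{prop:ns}, with $\epsilon=1/2$.
\ENDFOR
\RETURN $\bm Y=\bm U^\top\bm Y'\bm V$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg:oracle} is a norm oracle of quality $\sqrt{m/n}/(4\ell)$ and cost $O\bigl((n^2+\mu(m)n/m)\,\ell\bigr)$. Consequently, if $\mu(m)=O(m^\gamma)$, then every quality $\alpha\le1/2$ is attainable at cost
\[
\tilde O\bigl(n^2+\alpha^{2(\gamma-1)}n^\gamma\bigr).
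\]
\end{theorem}
\begin{remark}
For $\gamma=3$ the cost is $\tilde O(n^2+\alpha^4n^3)$, which is nearly quadratic at $\alpha=n^{-1/4}$. Since $\omega\le9/4$, fast multiplication attains $\alpha=n^{-1/10}$ at cost $O(n^{2+\epsilon})$ for every $\epsilon>0$.
\end{remark}
\begin{proof}
The matrix $\bm Y'$ has at most one nonzero block in each block row and block column, so $\nm{\bm Y}_\sigma\le1$. The rotations cost $O(n^2\ell)$, and Proposition \ref{prop:ns} accounts for the remaining cost. Averaging over the shift gives
\begin{equation}\label{shift}
\E\ip{\bm X}{\bm Y}\ge\frac1{2K}\,\E\sum_{i,j\in[K]}\nm{\bm X'_{ij}}_*.
\end{equation}
Fix an orthogonal matrix $\bm O$ with $\ip{\bm X}{\bm O}=\nm{\bm X}_*$, and put $\bm O'=\bm U\bm O\bm V^\top$. Then
\begin{equation}\label{dual}
\nm{\bm X}_*=\sum_{i,j}\ip{\bm X'_{ij}}{\bm O'_{ij}}\le\max_{i,j}\nm{\bm O'_{ij}}_\sigma\sum_{i,j}\nm{\bm X'_{ij}}_*.
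\end{equation}

We now bound the blocks of $\bm O'$. Each entry of the orthogonal matrix $\bm Q=\bm H\bm D_1\bm O$ is a weighted sum of signs with variance $1/n$. By \eqref{rad} with $d=1$, all entries are at most $\sqrt{\ell/n}$ in magnitude, except with probability $2n^2e^{-\ell/2}$. Condition on such a $\bm D_1$, and write
\[
\bm O'_{ij}=\sum_{k\in[n]}(\bm D_2)_{kk}\,\bm q_k\bm h_k^\top.
\]
Here $\bm q_k$ is the $i$th block of column $k$ of $\bm Q$, and $\bm h_k$ is the $j$th block of column $k$ of $\bm H$. Orthogonality gives $\sum_k\bm q_k\bm q_k^\top=\sum_k\bm h_k\bm h_k^\top=\I$, while $\nm{\bm h_k}_2^2=m/n$ and $\nm{\bm q_k}_2^2\le m\ell/n$. Thus \eqref{rad} applies with $v=\ell/K$. It shows that all blocks satisfy $\nm{\bm O'_{ij}}_\sigma\le\ell/\sqrt K$, except with probability $2mK^2e^{-\ell/2}$.

The two failure probabilities sum to less than $1/2$. By \eqref{shift} and \eqref{dual}, the quality is therefore at least $1/(4\ell\sqrt K)$.

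For the last claim, let $m\ge1$ be the least power of two with $m\ge16\ell^2\alpha^2n$. If this exceeds $n$, then $\alpha>1/(4\ell)$, and we apply Proposition \ref{prop:ns} to $\bm X$ itself.
\end{proof}

We next show that $nm$ measurements cannot give a quality above $\sqrt{3m/n}$, however much time is spent on them.
\begin{proposition}\label{prop:sketch}
A norm oracle which accesses $\bm X$ only through $s$ adaptively chosen measurements $\ip{\bm M_i}{\bm X}$ has quality at most $\sqrt{3s}/n$.
\end{proposition}
\begin{proof}
Let $\bm X$ have independent standard Gaussian entries, and fix the oracle's randomness. We may assume that $s\le n^2$ and that the $\bm M_i$ are orthonormal. The answers $a_i$ are then independent standard Gaussians, and the conditional mean of $\bm X$ given them is $\sum_ia_i\bm M_i$. Since $\nm{\bm Y}_F\le\sqrt n$, we get $\E\ip{\bm X}{\bm Y}\le\sqrt{ns}$. On the other hand, H\"older's inequality gives
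\[
\E\nm{\bm X}_*\ge\frac{(\E\nm{\bm X}_F^2)^{3/2}}{(\E\nm{\bm X^\top\bm X}_F^2)^{1/2}}=\frac{n^3}{\sqrt{n^2(2n+1)}}\ge\frac{n^{3/2}}{\sqrt3}.\qedhere
\]
\end{proof}

\section{Two Reductions from Matrix Multiplication}\label{sec:lower}
Proposition \ref{prop:sketch} does not restrict a quadratic-time oracle, which can read all of $\bm X$. In this section, we bound the cost of arbitrary oracles by using them to multiply matrices.

Our plan for norm oracles is to write a product as a sum of low-rank products, compute a small random part of each, and recover the rest by matrix completion. The oracle may return an adversarial matrix which is barely correlated with its input, so we begin with a completion method which tolerates this.

\subsection{Matrix Completion with Inexact Cuts}
The following procedure is a projected subgradient method, with step sizes as in \cite{lsb}, for the estimator of Koltchinskii et al.\ \cite{klt}. We use the oracle's output in place of a subgradient of the nuclear norm, and compensate by dividing the penalty by $\alpha$. The iterates need not approach the estimator, but they obey a similar error bound.

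Let $\Pi$ clip every entry of a matrix to $[-b,b]$. Given $\bm W$ and $\lambda>0$, set $\bm Z_1=\bm 0$ and
\begin{equation}\label{sgd}
\bm Z_{t+1}=\Pi\Bigl(\bm Z_t-\frac{\bm Z_t-\bm W+\lambda\bm Y_t}{t+1}\Bigr),
\end{equation}
where $\bm Y_t$ is the output at $\bm Z_t$ of a norm oracle of quality $\alpha$.

\begin{proposition}\label{prop:denoise}
Let $\bm W=\bm L+\bm N+\bm F$, where $\bm L$ has entries in $[-b,b]$ and $\nm{\bm N}_\sigma\le\alpha\lambda$. Then, for every $q\ge1$,
\begin{multline*}
\E\nm{\bm Z_{q+1}-\bm L}_F^2\le2\lambda\nm{\bm L}_*+2b\nm{\bm F}_1\\
+\frac3q\bigl(b^2n^2+\nm{\bm W}_F^2+\lambda^2n\bigr).
\end{multline*}
\end{proposition}
\begin{proof}
Write $\bm G_t=\bm Z_t-\bm W+\lambda\bm Y_t$ and $\Delta=2\lambda\nm{\bm L}_*+2b\nm{\bm F}_1$. Conditionally on $\bm Z_t$, we have
\begin{align*}
\E\ip{\lambda\bm Y_t}{\bm Z_t-\bm L}&\ge\alpha\lambda\nm{\bm Z_t}_*-\lambda\nm{\bm L}_*,\\
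\ip{\bm N}{\bm Z_t-\bm L}&\le\alpha\lambda\nm{\bm Z_t}_*+\lambda\nm{\bm L}_*,\\
\ip{\bm F}{\bm Z_t-\bm L}&\le2b\nm{\bm F}_1.
\end{align*}
The terms in $\nm{\bm Z_t}_*$ cancel, leaving
\[
\E\ip{\bm G_t}{\bm Z_t-\bm L}\ge\nm{\bm Z_t-\bm L}_F^2-\Delta.
\]
Moreover, $\nm{\bm G_t}_F^2\le\Gamma:=3(b^2n^2+\nm{\bm W}_F^2+\lambda^2n)$, and $\Pi$ does not increase the distance to $\bm L$. Hence $d_t:=\E\nm{\bm Z_t-\bm L}_F^2$ satisfies
\[
d_{t+1}\le\frac{t-1}{t+1}d_t+\frac{2\Delta}{t+1}+\frac{\Gamma}{(t+1)^2}.
\]
Multiplying by $t(t+1)$ and summing over $t\in[q]$ yields $d_{q+1}\le\Delta+\Gamma/(q+1)$.
\end{proof}

\subsection{A Lower Bound for Norm Oracles}
Let $\bm A,\bm B$ be independent $n\times n$ sign matrices, so that $\E\nm{\bm A\bm B}_F^2=n^3$. A \emph{multiplier} of order $n$ and error $\delta$ is an algorithm whose output $\bm C$ on this input satisfies
\[
\E\nm{\bm C-\bm A\bm B}_F^2\le\delta^2n^3.
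\]

Algorithm \ref{alg:mult} builds a multiplier of order $n=Kr$ from one of order $r$. It splits $\bm A$ into $n\times r$ panels $\bm A^k$ and $\bm B$ into $r\times n$ panels $\bm B^k$, so that $\bm A\bm B=\sum_{k\in[K]}\bm A^k\bm B^k$. Subscripts denote $r\times r$ blocks.

\begin{algorithm}
\caption{Multiplication by completion}\label{alg:mult}
\begin{algorithmic}
\REQUIRE Matrices $\bm A,\bm B$, parameter $1\le g\le\alpha\sqrt K$
\STATE $p\leftarrow g^2/(\alpha^2K)$, $b\leftarrow\sqrt{r\ell}$, $\lambda\leftarrow n\ell^2/g$
\FOR{$k\in[K]$}
\STATE Draw a sign $s_k$, and set $\bm W\leftarrow\bm 0$.
\FOR{$i,j\in[K]$, independently with probability $p$}
\STATE Run the multiplier of order $r$ on $(s_k\bm A^k_i,\bm B^k_j)$, obtaining $\hat{\bm L}_{ij}$.
\STATE $\bm W_{ij}\leftarrow\Pi(\hat{\bm L}_{ij})/p$
\ENDFOR
\STATE Let $\bm Z^k$ be the result of $K$ steps of \eqref{sgd}.
\ENDFOR
\RETURN $\bm C=\sum_ks_k\bm Z^k$
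\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:step}
Given a norm oracle of order $n$ and quality $\alpha$, and a multiplier of order $r$ and error $\delta$, Algorithm \ref{alg:mult} satisfies
\[
\E\nm{\bm C-\bm A\bm B}_F^2\le12\ell^4\bigl(\delta+1/g\bigr)n^3.
\]
It makes $K^2$ oracle calls, an expected $pK^3=g^2K^2/\alpha^2$ calls to the multiplier, and $O(K^2n^2)$ further operations.
\end{proposition}
\begin{proof}
The counts are immediate. For the error, fix $k$, put $\bm L=s_k\bm A^k\bm B^k$, and let $\xi_{ij}\in\{0,1\}$ indicate whether block $(i,j)$ is sampled. Then $\bm W=\bm L+\bm N+\bm F$, where
\[
\bm N_{ij}=\Bigl(\frac{\xi_{ij}}p-1\Bigr)\bm L_{ij},\qquad
\bm F_{ij}=\frac{\xi_{ij}}p\bigl(\Pi(\hat{\bm L}_{ij})-\bm L_{ij}\bigr).
\]

We first verify the hypotheses of Proposition \ref{prop:denoise}. By \eqref{rad} with $v=r$, except with probability $(2n^2+4n)e^{-\ell/2}$, all entries of $\bm L$ lie in $[-b,b]$ and all $2K$ blocks $\bm A^k_i,\bm B^k_j$ have spectral norm at most $\sqrt{r\ell}$. In that case $\nm{\bm L_{ij}}_\sigma\le r\ell$.

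Given such an $\bm L$, apply \eqref{bern} to the blocks of $\bm N$, each embedded in an $n\times n$ matrix. We may take $R=r\ell/p$ and $v=Kr^2\ell^2/p$. Set $t=\alpha\lambda=r\ell^2\sqrt{K/p}$. Since $pK\ge1$,
\[
v+\frac{Rt}3\le\frac{Kr^2}p\Bigl(\ell^2+\frac{\ell^3}3\Bigr)\le\frac{t^2}\ell.
\]
So $\nm{\bm N}_\sigma\le\alpha\lambda$, except with probability $2ne^{-\ell/2}$. Let $\mathcal G$ be the event that all of these bounds hold. Its complement has probability at most $8n^2(2n)^{-5}=1/(4n^3)$.

We now bound the three terms of Proposition \ref{prop:denoise}. First, $\nm{\bm L}_*\le\nm{\bm A^k}_F\nm{\bm B^k}_F=nr$, so
\[
2\lambda\nm{\bm L}_*\le2\ell^2n^2r/g.
\]
Second, each call to the multiplier receives two independent sign matrices, which are also independent of $\xi_{ij}$. By the Cauchy--Schwarz inequality, $\E\nm{\hat{\bm L}_{ij}-\bm L_{ij}}_1\le\delta r^{5/2}$ for a sampled block. On $\mathcal G$, clipping cannot increase this error. Hence
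\[
\E\bigl[2b\nm{\bm F}_1\mathbf 1_{\mathcal G}\bigr]\le2bK^2\delta r^{5/2}=2\sqrt\ell\,\delta n^2r.
\]
Third, $\E\nm{\bm W}_F^2\le b^2n^2/p$ and $1\le1/p\le K/g^2$, so
\[
\frac3K\bigl(b^2n^2+\E\nm{\bm W}_F^2+\lambda^2n\bigr)\le\frac{3(2\ell+\ell^4)}{g^2}\,n^2r.
\]
Outside $\mathcal G$ we still have $\nm{\bm Z^k-\bm L}_F^2\le n^2(b+r)^2\le4\ell n^2r^2$, which contributes at most $\ell r\le\ell n^2r/g$ to the expectation. Adding the four contributions gives
\[
\E\nm{\bm Z^k-\bm L}_F^2\le12\ell^4(\delta+1/g)\,n^2r.
\]

It remains to sum over $k$. We have
\[
\bm C-\bm A\bm B=\sum_ks_k\bigl(\bm Z^k-s_k\bm A^k\bm B^k\bigr),
\]
and the summands are independent. The $k$th bracket depends only on $(s_k\bm A^k,\bm B^k)$ and on fresh randomness, and this pair is independent of $s_k$. Each summand therefore has mean zero, so the $K$ mean squared errors add.
\end{proof}

We can now state the main result:
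\begin{theorem}\label{thm:main}
Suppose there are norm oracles of quality $\Omega(n^{-\beta})$ and cost $O(n^\tau)$, where $\beta\ge0$ and $\tau\ge2$. Let $\gamma>\tau$ satisfy
\begin{equation}\label{cond}
(\gamma-2)(\gamma-\tau)>4\beta.
\end{equation}
Then, for some $c>0$, there are multipliers of cost $O(n^\gamma)$ and error $O(n^{-c})$. They arise from schoolbook multiplication by a bounded number of applications of Algorithm \ref{alg:mult}.
\end{theorem}
\begin{remark}\label{rem:tight}
Some $\gamma<3$ is allowed if and only if $\tau<3-4\beta$. Theorem \ref{thm:upper} attains $\tau=3-4\beta$ for $0\le\beta\le1/4$, up to logarithms, using schoolbook products. Beyond this boundary no recursion is needed. With $\eta=(3-4\beta-\tau)/7$, $g=n^\eta$ and $K=\Theta(n^{2\beta+3\eta})$, one application of Algorithm \ref{alg:mult} costs $O(n^{3-\eta})$ and has error $\tilde O(n^{-\eta/2})$. Outside the oracle, it only computes a small fraction of the schoolbook products, and adds, scales and clips matrices.
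\end{remark}
\begin{remark}
If the quality is constant, or even $n^{-o(1)}$, then every $\gamma>\tau$ is allowed. If $\tau=2$, then every $\gamma>2+2\sqrt\beta$ is allowed.
\end{remark}
\begin{proof}
We may assume $\gamma<3$. By \eqref{cond}, we can choose $\kappa,\eta>0$ with
\[
\tau+2\kappa\le\gamma,\qquad2\beta+3\eta\le\kappa(\gamma-2).
\]
In particular, $2\beta+3\eta<\kappa<1/2$. Let $K=\Theta(n^\kappa)$ be a power of two, and put $r=n/K$ and $g=n^\eta$. Then $1\le g\le\alpha\sqrt K$ for large $n$. For the remaining $n$ we multiply exactly.

Suppose we have multipliers with polynomially small error and cost $O(n^{\gamma'})$, where $\gamma\le\gamma'\le3$. By Proposition \ref{prop:step}, the new multipliers again have polynomially small error. Their oracle calls and further operations cost $O(n^{\tau+2\kappa})=O(n^\gamma)$. Their block products have cost exponent
\begin{multline*}
2\eta+2\kappa+2\beta+(1-\kappa)\gamma'\\
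=\gamma'-\kappa(\gamma'-2)+2\beta+2\eta\le\gamma'-\eta.
\end{multline*}
The exponent thus drops to $\max(\gamma,\gamma'-\eta)$. Starting from $\gamma'=3$, we reach $\gamma$ within $\lceil1/\eta\rceil$ applications.
\end{proof}

Table \ref{tab} collects what these results say about nearly quadratic norm oracles.
\begin{table}[h]\small
\centering
\caption{Norm oracles of quality $n^{-\beta}$ and cost $n^{2+o(1)}$.}\label{tab}
\begin{tabular}{lll}\toprule
Multiplication & Attained & Yields a multiplier of\\
exponent & (Theorem \ref{thm:upper}) & lower exponent (Theorem \ref{thm:main})\\\midrule
$3$ & $\beta=1/4$ & every $\beta<1/4$\\
$9/4$ & $\beta=1/10$ & every $\beta<1/64$\\\bottomrule
\end{tabular}
\end{table}

\subsection{A Lower Bound for Cone Oracles}
A cone oracle must be accurate relative to $\nu(\bm X)$, which can be far smaller than $\nm{\bm X}_*$. This lets us compute products exactly.

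\begin{theorem}\label{thm:cone}
Suppose there are cone oracles of quality $\Omega(n^{-\beta})$ and cost $O(n^\tau)$, where $\beta\ge0$ and $\tau\ge2$. Then any two matrices in $\{0,1\}^{N\times N}$ can be multiplied exactly, with probability at least $1-N^{-2}$, at cost $O(N^{\tau+\beta}\log^3N)$.
\end{theorem}

We use the classical device of placing a product in a Schur complement. A cut only detects the negative part of that complement, so we use recursion to make its spectrum symmetric.

\begin{proof}
It suffices to compute $\bm M^\top\bm M$ for square $0/1$ matrices $\bm M$, since any product is a block of such a Gram matrix of twice the order. Let $N$ now denote the order of the original $\bm M$.

Consider a subproblem of order $n\ge2$, and write $\bm M=(\bm A\ \ \bm B)$, where $\bm A,\bm B$ have $n/2$ columns $\bm a_i,\bm b_j$. Each of $\bm A^\top\bm A$ and $\bm B^\top\bm B$ is a sum of two Gram matrices of order $n/2$, so four recursive calls give both. It remains to find $\bm A^\top\bm B$. We keep an estimate $\bm C$, initially $\bm 0$, in the box
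\[
\mathcal B=\bigl\{\bm C:\ |C_{ij}|\le\nm{\bm a_i}_2\nm{\bm b_j}_2\ \ \forall i,j\bigr\},
\]
which contains $\bm A^\top\bm B$. Put $\bm E=\bm C-\bm A^\top\bm B$ and $\Phi=\nm{\bm E}_F^2$, so that initially $\Phi\le n^4/4$.

Let $\mathcal S$ be the set of powers of two in $[1/(8n),n^2]$. For $s\in\mathcal S$, we can form in $O(n^2)$ operations the matrices
\[
\bm Z=\begin{pmatrix}\bm A^\top\bm A&\bm C\\\bm C^\top&\bm B^\top\bm B\end{pmatrix},\quad
\bm X=\begin{pmatrix}n^2\I&n\bm M\\n\bm M^\top&\bm Z+s\I\end{pmatrix}.
\]
Because $\bm C\in\mathcal B$, all $2\times2$ principal submatrices of $\bm X$ are PSD. Also, $\tr(\bm X)\le3n^3$. The matrix
\[
\bm R:=\bm Z-\bm M^\top\bm M=\begin{pmatrix}\bm 0&\bm E\\\bm E^\top&\bm 0\end{pmatrix}
\]
has eigenvalues $\pm\sigma_i$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $\bm E$. For $\bm V=\bigl(\begin{smallmatrix}-\bm M/n\\\I\end{smallmatrix}\bigr)$ we have $\nm{\bm V}_\sigma^2\le2$ and $\bm V^\top\bm X\bm V=\bm R+s\I$. Testing $\bm X$ against $\bm V\bm J\bm V^\top/2$, where $\bm J$ projects onto the negative eigenspace of $\bm R+s\I$, gives
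\begin{equation}\label{viol}
\nu(\bm X)\ge\frac12\sum_{i:\,\sigma_i\ge2s}(\sigma_i-s).
\end{equation}
If this sum is nonempty, then likewise $\lambda_{\min}(\bm X)\le-s/2\le-1/(16n)$. In that case $\bm X/\tr(\bm X)$, which has order $2n$, is admissible.

One step is as follows. Draw $s\in\mathcal S$ uniformly, and let $\bm P$ be the oracle's output at $\bm X/\tr(\bm X)$. If $\ip{\bm X}{\bm P}\ge0$, do nothing. Otherwise, let $\bm Q$ be the lower right $n\times n$ block of $\bm P$, let $\bm Q_{12}$ be the upper right quarter of $\bm Q$, and replace $\bm C$ by the projection of $\bm C+s\bm Q_{12}$ onto $\mathcal B$.

Since $\bm X-\mathrm{Diag}(\bm 0,\bm R+s\I)=(n\I\ \ \bm M)^\top(n\I\ \ \bm M)$ is PSD, we have $\ip{\bm Q}{\bm R+s\I}\le\ip{\bm X}{\bm P}$. Since $\bm 0\preceq\bm Q\preceq\I$, we have $\nm{\bm Q}_F^2\le\tr(\bm Q)$. After an update, the new value $\Phi'$ therefore obeys
\begin{align*}
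2\Phi'\le\nm{\bm R+s\bm Q}_F^2&\le2\Phi+2s\ip{\bm Q}{\bm R+s\I}\\
&\le2\Phi+2s\ip{\bm X}{\bm P}.
\end{align*}
Thus $\Phi$ never increases. If $\alpha$ is the quality at order $2n$, then \eqref{viol} gives
\[
\E[\Phi-\Phi']\ge\frac{\alpha}{2|\mathcal S|}\sum_{s\in\mathcal S}\ \sum_{i:\,\sigma_i\ge2s}s(\sigma_i-s).
\]
Each $\sigma_i\ge1/(4n)$ has some $s\in\mathcal S\cap(\sigma_i/4,\sigma_i/2]$, and then $s(\sigma_i-s)\ge\sigma_i^2/8$. The smaller singular values contribute at most $1/64$ to $\Phi$. So whenever $\Phi\ge1/4$,
\[
\E\Phi'\le\Bigl(1-\frac{\alpha}{32|\mathcal S|}\Bigr)\Phi.
\]
As $\Phi$ is monotone, the expectation of $\Phi\,\mathbf 1_{\{\Phi\ge1/4\}}$ contracts by this factor at every step. After $\lceil256\,|\mathcal S|\,\alpha^{-1}\ln N\rceil$ steps, Markov's inequality gives $\Phi<1/4$ except with probability $N^{-4}$. Rounding each entry of $\bm C$, by binary search, then yields $\bm A^\top\bm B$.

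There are fewer than $N^2$ subproblems, so all succeed with probability at least $1-N^{-2}$. There are $(N/n)^2$ subproblems of order $n$, and each costs $O(n^{\tau+\beta}\log^2N)$. Summing over the $\log_2N$ levels, and using $\tau+\beta\ge2$, completes the proof.
\end{proof}

The consequences for the proposal in \cite{bcw} are as follows:
\begin{itemize}
\item For Problem \eqref{prob}, sketching improves on the SOC guarantee by a factor of $n^{1/4}$ in nearly quadratic time. Any further polynomial gain at that cost, valid for all inputs, supplies a subcubic multiplier.
\item For the PSD cone, an oracle of constant quality cannot have a smaller exponent than exact multiplication of $0/1$ matrices, while $O(\log n)$ real matrix products suffice.
\item Two questions remain open: whether Theorem \ref{thm:main} extends to exact, worst-case multiplication, and where the threshold lies in the second row of Table \ref{tab}.
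\end{itemize}

\end{document}
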